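# Multicalibration Without Exceptions: Game Dynamics for Arbitrarily Rare Groups and Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multicalibrated predictor is meant to be unbiased conditionally on every group and every prediction. Known guarantees weight each such cell by its probability or discard the light cells, so they say nothing about a rare prediction made in a small group. We show that these exceptions can be removed. For any $M$ events defined by features and predictions, we learn a deterministic predictor whose bias conditional on each event is at most $\epsilon$, using $\tilde O(M^2/\epsilon^2)$ samples drawn on demand. The probabilities of the events are unknown and may be arbitrarily small. This quadratic rate is optimal. For $m$ groups, it replaces a factor of $2^m$ by $m^2$. From i.i.d. samples, we obtain the same guarantee for a predictor that abstains on a $\gamma$ fraction of the population, at the optimal rate $\tilde\Theta(M/(\gamma\epsilon^2))$. Our tools also improve the square-root multicalibration guarantee of Haghtalab, Jordan and Zhao from $\epsilon^{-4}$ samples to the optimal $\epsilon^{-2}$.

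## 1 Introduction

Multicalibration [HKRR18] asks that a prediction mean what it says within every group. For binary labels and a set of groups $\mathcal S$, the literal form of this request is

$$\big|\Pr(y=1\mid x\in S,\ h(x)=v)-v\big|\le\epsilon\quad\text{whenever } S\in\mathcal S\text{ and }\Pr(x\in S,\ h(x)=v)>0.\tag{1}$$

Under (1), every risk threshold has its advertised precision in every group, even if it flags one person in a million. The predictor also remains calibrated when the population is reweighted by any nonnegative combination of these conditioning events, with no bound on the density ratio.

Existing algorithms guarantee less. They multiply the error in (1) by the probability of the cell $\{x\in S,\ h(x)=v\}$, or they exempt light cells. Haghtalab, Jordan and Zhao [HJZ23] observed that this can leave minority groups poorly calibrated, and gave two remedies. One scales the tolerance with the square root of the group's mass. The other conditions on the group, using on-demand samples from each group and known group masses. Neither conditions on the prediction.

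Conditioning on the prediction is harder because the cells depend on the predictor. Repairing one cell moves its points into other cells, and can create new cells that are much lighter and badly biased. Regret bounds measure progress in proportion to mass, so they do not limit how long this continues. The evident way to obtain (1) for $m$ groups is to estimate the label mean separately on each of the $2^m$ membership patterns.

We show that *a polynomial number of samples suffices, whatever the masses are*. We work with $k$ classes and $M$ arbitrary events that depend on the features and the prediction. Our contributions, summarized in Table 1, are as follows.

**1) No exceptions.** Theorem 4.2 learns a deterministic predictor with small conditional bias on every event from $\tilde O(M^2/\epsilon^2)$ on-demand samples. It attains (1) in polynomial time. Theorem 6.2 shows that the rate is optimal, although there are only $M$ constraints.

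**2) Optimal guarantees from i.i.d. data.** Condition (1) cannot be learned from a bounded number of i.i.d. samples unless the predictor may abstain. Theorem 4.1 gives the optimal trade-off between abstention and sample size. Without abstention, Theorem 5.1 bounds the bias of every cell by $\epsilon$ times the square root of its mass, at the optimal rate.

**3) A local best-response oracle.** The sharp rates rest on Theorem 3.1. It reuses one sample throughout the dynamics, and charges each adaptive update only to the part of the domain that the update touches.

| Problem | Sampling | Previous results | Our results | Reference |
|---|---|---|---|---|
| No exceptions, $M$ events | On demand | none | $\tilde\Theta(M^2\epsilon^{-2})$ | Thms 4.2, 6.2 |
| Condition (1), $m$ groups | On demand | $\tilde O(2^m\epsilon^{-2})$, folklore | $\tilde O(m^2\epsilon^{-4})$, $\Omega(m^2\epsilon^{-3})$ | Cor 4.3, Thm 6.2 |
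| Abstention $\gamma$, $M$ events | i.i.d. | none | $\tilde\Theta(M\gamma^{-1}\epsilon^{-2})$ | Thms 4.1, 6.3 |
| Abstention $\gamma$, $m$ groups | i.i.d. | $\tilde O(2^m\gamma^{-1}\epsilon^{-2})$, folklore | $\tilde\Theta(m\gamma^{-1}\epsilon^{-3})$ | Cor 4.3, Thm 6.3 |
| Square-root guarantee | i.i.d. | $\tilde O(\epsilon^{-4}\ln M)$ [HJZ23] | $\tilde\Theta(\epsilon^{-2}\ln M)$ | Thms 5.1, 6.3 |

*Table 1: Sample complexity for deterministic predictors and binary labels. The lower bounds for $m$ groups assume $m\ge4\log_2(1/\epsilon)$. The second row is tight in $m$ but leaves a gap of $1/\epsilon$.*

### 1.1 Related Work

The sample complexity of mass-weighted multicalibration is now well understood. Collina et al. [CLNR26] proved the rate $\tilde\Theta(\epsilon^{-3})$ for expected calibration error. Noarov and Roth [NR26] attained it with deterministic predictors, and attained additive error $\epsilon$ on $M$ tests of a scalar prediction with $\tilde O(\epsilon^{-2}\ln M)$ samples. Okoroafor [Oko26] gave an oracle-efficient algorithm. Bias on arbitrary events was studied by Noarov et al. [NRRX25], whose randomized online bounds scale with the square root of an event's frequency. None of these results controls the conditional bias of arbitrarily light cells.

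For a single group, binning by equal mass calibrates every bin [GR21], and abstention has been used to improve calibration [FJB22]. The difference between (1) and its weighted form resembles that between well-supported and approximate correlated equilibria [GR14]. Our sampling oracle comes from distribution testing [CFGM13, CRS15].

Our dynamics follow the no-regret versus best-response template of [HJZ23], with the additive updates of [HKRR18]. Removing cells in sequence recalls decision lists [Riv87], and freezing part of the domain recalls martingale boosting [LS05]. Our lower bounds use a staircase of label means, as does [CLNR26].

Theorem 3.1 builds on adaptive data analysis [BNS+16, JLN+20]. Gribelyuk et al. [GLL+26] answer $q$ adaptive queries to error $\alpha$ with $\tilde O(\sqrt q/\alpha+\alpha^{-2})$ samples. They show that a privately accessed sample has accurate *reference weights*, and they learn these weights from failed predictions. We use that idea. Applying their bound directly would lose a factor of at least $M$, since we need error of order $\epsilon/M$. We therefore combine the idea with individual privacy accounting [KMS21, FZ21, CL23], and prove the version we need in full.

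## 2 Preliminaries

Let $D$ be a distribution on $\mathcal X\times[k]$, with $k\ge2$. We write $D(C)=\Pr(x\in C)$, and $D_C$ for $D$ conditioned on $x\in C$. All sets are measurable. A predictor is a map $h:\mathcal X\to\Delta_k$, and $\delta_y$ is the one-hot vector of $y$. For binary labels, we identify $h(x)$ with the predicted probability of label $1$. We take $\epsilon,\delta,\gamma\in(0,1/2]$. The notation $\tilde O$ hides factors polylogarithmic in its argument and in $1/\delta$.

### 2.1 Exception-Free Multicalibration

Fix a set $\mathcal E$ of $M$ *events* $E\subseteq\mathcal X\times\Delta_k$. The *cell* of $E$ is $C_E(h)=\{x:(x,h(x))\in E\}$. For $C\subseteq\mathcal X$, define

$$\operatorname{bias}(h,C)=\big\|\mathbb E[1_C(x)\,(h(x)-\delta_y)]\big\|_\infty .$$

The bias is at most $D(C)$ and is subadditive over disjoint unions.

**Definition 2.1.** A predictor $h$ is *$\epsilon$-exception-free on* $K\subseteq\mathcal X$ if

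$$\operatorname{bias}(h,C_E(h)\cap K)\le\epsilon\,D(C_E(h)\cap K)\qquad\text{for all }E\in\mathcal E.$$

We think of $h$ as abstaining outside $K$, and we omit $K$ when $K=\mathcal X$.

Taking the events $S\times\{v\}$, with $v$ ranging over the possible predictions, gives (1). In the language of [HJZ23], Definition 2.1 is a multi-objective learning problem with objectives

$$1[(x,h(x))\in E]\cdot\big(i\,(h(x)_j-\delta_{y,j})-\epsilon\big),\qquad E\in\mathcal E,\ i\in\{\pm1\},\ j\in[k].$$

Their expectations must be nonpositive with no additive slack. Subadditivity gives the following fact.

**Fact 2.2.** If $h$ is $\epsilon$-exception-free on each of finitely many disjoint sets, then it is $\epsilon$-exception-free on their union.

### 2.2 On-Demand Sampling

An *on-demand* learner may name a set $R\subseteq\mathcal X$ and receive a sample from $D_R$. If $D(R)=0$, the reply may be arbitrary. For multicalibration, we only name Boolean combinations of the groups that have polynomial-size descriptions. If the oracle is implemented by filtering unlabeled records, our bounds count the labels purchased. The number of records scanned does depend on the masses.

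This oracle is stronger than that of [HJZ23], which only samples from individual groups. Some strengthening is necessary.

**Proposition 2.3.** Let $\epsilon\le1/4$. Even for two groups, no distribution-independent number of samples from $D$ and $\{D_S\}_{S\in\mathcal S}$ suffices to attain (1) with probability $3/4$.

*Proof.* Let $x_0,x_1$ have labels $0,1$ and mass $(1-\omega)/2$ each, where $\omega\le1/100$. Let $x_*$ have mass $\omega$ and a fixed label chosen uniformly at random. Take the groups $\{x_0,x_*\}$ and $\{x_1,x_*\}$.

Condition (1) forces $h(x_0)<1/2<h(x_1)$. Hence $x_*$ is alone in some cell, and $h(x_*)$ reveals its label. Each sample equals $x_*$ with probability at most $2\omega$. With $q$ samples, the success probability is thus at most $1/2+q\omega$. ∎

## 3 Tools for Auditing Rare Cells

Our dynamics take place in a region $R\subseteq\mathcal X$ that is fixed before the samples are drawn. A learner runs gradient descent separately at each $x$, and an adversary searches for biased cells. The adversary accesses the data through an *auditor*. The auditor may *retire* parts of $R$ that have been updated too often.

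**Best responses.** Fix $\xi\in(0,1/64]$ and let $L=\lceil\log_2(1/\sqrt\xi)\rceil$. The auditor publishes a growing retired set $F\subseteq R$, initially empty. A *query* $(C,g,\theta,a)$ consists of a set $C\subseteq R\setminus F$, a function with $|g(x,y)|\le1_C(x)$, a threshold $\theta\in\mathbb R$, and a scale $a\in\{2^{-1},\dots,2^{-L}\}$. Its *tolerance* is

$$\Gamma=aD(C)+\xi/a.$$

The auditor replies Above, Below or Retry. A reply of Below leaves $F$ unchanged.

**Theorem 3.1 (Local auditor).** For every $Q\ge2$, there is an auditor using $\tilde O(\xi^{-1}\ln Q)$ samples from $D$ with the following property. Against any deterministic algorithm that makes at most $Q$ adaptive queries, with probability at least $1-\delta$:

- **(a)** Above implies $\mathbb Eg\ge\theta-\Gamma$, and Below implies $\mathbb Eg\le\theta+\Gamma$.
- **(b)** At most $1/\xi$ replies are Retry.
- **(c)** $D(F)\le\frac1{16}(D(R)+\xi)+\sum a^2D(C)$, where the sum is over the queries answered Above.

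Up to logarithmic factors, this is the number of samples that non-adaptive queries would need. The cost of adaptivity appears as retired mass in (c). The proof is in Appendix A.

**No-regret updates.** For $a\le1/8$, a sign $i$ and a class $j$, the *bias query* on $C$ is

$$g=\tfrac12\,1_C(x)\big(i\,(h(x)_j-\delta_{y,j})-8a\big),\qquad\theta=4\xi/a.$$

Whenever a bias query is answered Above, the learner updates

$$h(x)\leftarrow\Pi\big(h(x)-6a\,i\,\delta_j\big)\quad\text{for }x\in C,\tag{2}$$

where $\Pi$ is the Euclidean projection onto $\Delta_k$. The learner's progress controls the sum in (c).

**Lemma 3.2.** Suppose Theorem 3.1(a) holds and $h$ changes only through (2).

1. If all $2k$ bias queries for the same $h$, $C$ and $a$ are answered Below, then $\operatorname{bias}(h,C)\le10\Gamma$.
2. The bias queries answered Above satisfy $\sum\big(a^2D(C)+\xi\big)\le D(R)/18$.

*Proof.* Let $B=\mathbb E[1_C\,i\,(h(x)_j-\delta_{y,j})]$, so that $\mathbb Eg-\theta=(B-8\Gamma)/2$. Below implies $B\le10\Gamma$, which proves the first claim. Above implies $B\ge6\Gamma$.

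Consider $\Phi=\mathbb E[1_R\|h(x)-\delta_y\|_2^2]$, which lies in $[0,2D(R)]$. Projection does not increase the distance to $\delta_y$. Each update therefore decreases $\Phi$ by at least

$$12aB-36a^2D(C)\ \ge\ 36a\Gamma\ =\ 36\big(a^2D(C)+\xi\big).$$

Summing proves the second claim. ∎

A *scan* asks a list of queries in order and is abandoned at the first reply other than Below. Neither $h$ nor $F$ changes during a completed scan.

In each algorithm below, we bound the number of queries under (a)–(c), choose $Q$ larger than this bound, and stop the run if it reaches $Q$ queries. On the event of Theorem 3.1, this never happens. We divide $\delta$ equally among the auditors and argue on the event that they all succeed.

## 4 Exception-Free Multicalibration

### 4.1 Multicalibration with Abstention

In our first algorithm, the adversary removes light or biased cells one after another until none remains. What is left is exception-free, and the learner freezes it. The removed cells are disjoint, so if the biased ones have large total mass, the learner makes substantial progress.

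**Theorem 4.1.** The following algorithm takes $\tilde O(M\ln(k)/(\gamma\epsilon^2))$ i.i.d. samples from $D$. It returns a deterministic predictor $h$, a set $K\subseteq\mathcal X$ and a list $\mathcal J\subseteq\mathcal E$. With probability at least $1-\delta$:

1. $D(K)\ge1-\gamma$, and $h$ is $\epsilon$-exception-free on $K$.
2. The set $C_E(h)\cap K$ has mass at least $\gamma/(16M)$ for $E\in\mathcal J$, and is empty for $E\notin\mathcal J$.

> ***No-Regret vs Peeling***
>
> Let $\tau=\gamma/(16M)$ and let $a$ be the power of two in $(\epsilon/40,\epsilon/20]$. Set $\xi=a^2\tau$ and $T=1/(4a^2)$. Start with the uniform prediction and with $K$ and $\mathcal J$ empty.
>
> Run $\lceil\log_2(2/\gamma)\rceil$ phases. Each phase opens a new auditor, with fresh samples, on $R=\mathcal X\setminus K$, and plays $T$ rounds of the following form.
>
> 1. Set $W=\mathcal X\setminus K$ and declare all events live.
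> 2. Scan the live events. For each $E$, let $C=(C_E(h)\cap W)\setminus F$. Ask the *mass query* $(C,-1_C,-2\tau,a)$ and then the $2k$ bias queries on $C$ at scale $a$. On Above, remove $C$ from $W$, declare $E$ dead, and apply (2) if the query was a bias query. On Above or Retry, start a new scan.
> 3. When a scan completes, add the *core* $W\setminus F$ to $K$, and add the live events to $\mathcal J$.

*Proof.* Every query has tolerance $\Gamma=a(D(C)+\tau)$. For a mass query,

$$\text{Above}\ \Rightarrow\ D(C)\le\tfrac{2+a}{1-a}\tau\le3\tau,\qquad\quad\text{Below}\ \Rightarrow\ D(C)\ge\tfrac{2-a}{1+a}\tau\ge\tau.$$

We first examine one core. During a round, $h$ changes only on points that leave $W$, and $W\setminus F$ only shrinks. The cell of a dead event therefore does not meet the core. For a live event, the part $C$ of its cell in the core passed every query of the completed scan. Thus $D(C)\ge\tau$, and Lemma 3.2 gives

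$$\operatorname{bias}(h,C)\le10a(D(C)+\tau)\le20aD(C)\le\epsilon D(C).$$

The cores are disjoint, and $h$ never changes on a core again. With Fact 2.2, this proves both claims except for the bound on $D(K)$.

Now fix a phase with region $R$. Let $b_t$ be the mass removed by bias queries in round $t$. By Lemma 3.2, $a^2\sum_tb_t\le D(R)/18$, so some round has $b_t\le4D(R)/18$. Mass queries remove at most $3M\tau$ in each round. By Theorem 3.1(c),

$$D(F)\le\frac{D(R)+\xi}{16}+\frac{D(R)}{18}+Ta^2\cdot3M\tau.$$

A point that is outside $K$ at the end of the phase was either retired or removed in every round. The mass of these points is at most

$$D(F)+3M\tau+\min_tb_t\ \le\ \tfrac12D(R)+4M\tau\ =\ \tfrac12D(R)+\tfrac\gamma4.$$

After $\lceil\log_2(2/\gamma)\rceil$ phases, the mass outside $K$ is at most $\gamma/2+\gamma/2$.

Finally, a phase has at most $T(M+1)+1/\xi$ scans, each with at most $(2k+1)M$ queries. Since $1/\xi=O(M/(\gamma\epsilon^2))$, Theorem 3.1 gives the sample bound. ∎

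### 4.2 Multicalibration with On-Demand Sampling

On-demand sampling lets us apply Theorem 4.1 again to the region where the predictor abstains. Each application halves that region, but halving alone need not exhaust it.

To finish, we use the second claim of Theorem 4.1. Once a cell has a calibrated part much heavier than the whole remaining region, it can absorb any remaining points, whatever their labels. A point that cannot be absorbed must enter a new cell, whichever prediction it receives. Sampling from such points therefore produces a new cell with a calibrated part, and this can happen only $M$ times.

Let $V\subset\Delta_k$ be the set of predictions that the algorithm of Theorem 4.1 can produce at accuracy $\epsilon/2$. This set is finite, because the algorithm applies a bounded number of updates of the form (2) to the uniform prediction.

**Theorem 4.2.** For every distribution $D$ and every set of $M$ events, the following algorithm takes $\tilde O(M^2\ln(k)/\epsilon^2)$ on-demand samples. With probability at least $1-\delta$, it returns a deterministic $\epsilon$-exception-free predictor.

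> ***Peeling with Absorption***
>
> Let $s=\lceil\log_2(64M/\epsilon)\rceil$. Start with $R=\mathcal X$ and $\mathcal A=\emptyset$. Run $M+1$ epochs of the following form.
>
> 1. Repeat $s$ times: call the algorithm of Theorem 4.1 on $D_R$, with accuracy $\epsilon/2$ and $\gamma=1/2$, to obtain $(h',K,\mathcal J)$. Set $h=h'$ on $K\cap R$, and remove these points from $R$.
> 2. Add to $\mathcal A$ the list $\mathcal J$ returned by the *first* of these calls.
> 3. Call $x\in R$ *absorbable* if some $v\in V$ satisfies $\{E:(x,v)\in E\}\subseteq\mathcal A$. Give each absorbable point the first such prediction, and remove it from $R$.
>
> Give the uniform prediction to any points left at the end.

*Proof.* Run each call with failure probability $\delta/((M+1)s)$, and suppose that all calls made while $D(R)>0$ succeed. Once $D(R)=0$, later steps affect only a null set.

We first show that $D(R)=0$ at the end. Consider an epoch after the first that starts with $D(R)>0$. Its first call returns a set $K$ that meets $R$. Take $x\in K\cap R$. This point was not absorbable in the previous epoch, and $h'(x)\in V$. Hence $(x,h'(x))\in E$ for some $E\notin\mathcal A$. The cell of $E$ meets $K$, so $E\in\mathcal J$ and $\mathcal A$ grows. If this happens in each of the last $M$ epochs, then $\mathcal A=\mathcal E$ and every remaining point is absorbed.

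Now fix an event $E$ and let $C=C_E(h)$. Up to a null set, $C$ is the disjoint union of the set $C_1$ of its points assigned in step 1 and the set $C_3$ of its points assigned in step 3. By Fact 2.2,

$$\operatorname{bias}(h,C_1)\le\tfrac\epsilon2D(C_1).$$

If $E$ never enters $\mathcal A$, then $C_3$ is empty. Otherwise, let $R^*$ be the region at the start of the epoch in which $E$ enters. The first call of that epoch gives $D(C_1)\ge D(R^*)/(32M)$. Every point of $C_3$ was still in $R$ after the $s$ calls of that epoch. Therefore

$$D(C_3)\le2^{-s}D(R^*)\le\tfrac\epsilon2D(C_1).$$

In both cases, $\operatorname{bias}(h,C)\le\operatorname{bias}(h,C_1)+D(C_3)\le\epsilon D(C)$.

The algorithm makes $(M+1)s$ calls, each using $\tilde O(M\ln(k)/\epsilon^2)$ samples. ∎

**Corollary 4.3.** For binary labels and $m$ groups, condition (1) can be attained with probability $1-\delta$ from $\tilde O(m^2/\epsilon^4)$ on-demand samples. It can be attained conditionally on a set $K$ with $D(K)\ge1-\gamma$ from $\tilde O(m/(\gamma\epsilon^3))$ i.i.d. samples. Training and prediction take polynomial time, and $h(x)$ depends only on the group memberships of $x$.

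*Proof.* For $k=2$, update (2) moves a prediction by $3a$ and clips it to $[0,1]$. Predictions start at $1/2$, so they are always multiples of $a$, and $a=\Theta(\epsilon)$ does not depend on the events. Apply Theorems 4.1 and 4.2 to the $O(m/\epsilon)$ events $S\times\{v\}$ with $v\in a\mathbb Z\cap[0,1]$.

To evaluate $h$ or any of the sets at a point $x$, replay the recorded updates and charges (Appendix A) on the membership vector of $x$. The absorption step tries $O(1/\epsilon)$ predictions. ∎

If every point in the support has mass at least $p$, then $\lceil\log_2(2/p)\rceil$ calls exhaust the region with no absorption. For the uniform distribution on a population of $N$ individuals, condition (1) therefore costs only $\tilde O(m\ln(N)/\epsilon^3)$ labels.

## 5 Square-Root Guarantees

Haghtalab et al. [HJZ23, Theorem 5.7] bound the bias of each cell of a group $S$ by $\epsilon\sqrt{D(S)}$. Their sample complexity is of order $\epsilon^{-4}$, and they suggest that $\epsilon^{-3}$ is possible. Our auditor gives $\epsilon^{-2}$, with the mass of the cell in place of the mass of the group.

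**Theorem 5.1.** The following algorithm takes $\tilde O(\ln(Mk)/\epsilon^2)$ i.i.d. samples. With probability at least $1-\delta$, it returns a deterministic predictor with

$$\operatorname{bias}(h,C_E(h))\le\epsilon\sqrt{D(C_E(h))}\qquad\text{for all }E\in\mathcal E.$$

> ***No-Regret vs Best-Response***
>
> Choose $\xi=\Theta(\epsilon^2/\ln(1/\epsilon))$ so that $900\,\xi(I+1)\le\epsilon^2$, where $I=\lceil\log_2(1/\xi)\rceil$. Start with any predictor and with $R=\mathcal X$, and run $I$ phases.
>
> In each phase, open a new auditor on $R$. Scan the bias queries on the sets $(C_E(h)\cap R)\setminus F$, for all events and all scales $a\le1/8$. Apply (2) on Above, and start a new scan on Above or Retry. When a scan completes, replace $R$ by $F$.

*Proof.* By Lemma 3.2 and Theorem 3.1(b), a phase has at most $2/\xi$ scans, each with at most $2MkL$ queries. This gives the sample bound. By Lemma 3.2 and Theorem 3.1(c), $D(F)\le D(R)/8+\xi/16$. The region left after $I$ phases therefore has mass at most $\xi$.

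Let $C$ be a set queried in a completed scan. The predictor never changes on $C$ afterwards. We claim that

$$\operatorname{bias}(h,C)\le30\sqrt{\xi D(C)}.$$

If $D(C)\le64\xi$, this follows from $\operatorname{bias}(h,C)\le D(C)$. Otherwise $a^*=\sqrt{\xi/D(C)}$ lies in $[\sqrt\xi,1/8]$, so the scan included a scale in $(a^*/2,a^*]$. At that scale $\Gamma\le3\sqrt{\xi D(C)}$, and Lemma 3.2 proves the claim. The same bound holds for every subset of the final region, since its mass is at most $\xi$.

Each cell of the final predictor is a disjoint union of $I+1$ such sets. By Cauchy–Schwarz, its bias is at most $30\sqrt{\xi(I+1)D(C_E(h))}$. ∎

For the binned events of [HJZ23], $M=|\mathcal S|\lambda^k$, and the bound becomes $\tilde O((\ln(k|\mathcal S|)+k\ln\lambda)/\epsilon^2)$.

## 6 Lower Bounds

In this section, labels are binary, $\epsilon\le1/200$, and learners must succeed with probability $3/4$. Learners may be randomized but must output deterministic predictors.

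Let $\lambda\le1/(72\epsilon)$ be a power of two. Define *levels* $v_u=1/3+24\epsilon u$ for $0\le u<\lambda$. Each instance has $N$ *hidden points*. A hidden point $x$ has a known level $u(x)$ and label mean

$$\mu(x)=v_{u(x)}+8\epsilon s_x,$$

where the signs $s_x$ are independent and uniform. The distribution of $x$ is known.

**Lemma 6.1.** Suppose a procedure adaptively requests labels and, with probability at least $3/4$, guesses at least $3N/4$ signs correctly. Then the expected number of labels that it sees at hidden points is $\Omega(N/\epsilon^2)$.

*Proof.* We use Assouad's method. Let $n_x$ be the expected number of labels seen at $x$. All means lie in $[1/4,3/4]$, so flipping $s_x$ changes the law of one such label by KL divergence $O(\epsilon^2)$. By the chain rule and Pinsker's inequality, the guess for $s_x$ is correct with probability at most $1/2+O(\epsilon\sqrt{n_x})$. These probabilities average at least $9/16$. By concavity, $\sum_xn_x=\Omega(N/\epsilon^2)$. ∎

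The quadratic bound comes from a grid whose rows have very different masses. The columns forbid intermediate predictions, and the rows then force the learner to find most of the signs.

**Theorem 6.2.** Even if the learner knows the distribution of $x$ and may request labels at any point:

1. For $M\ge6$, some set of at most $M$ events requires $\Omega(M^2/\epsilon^2)$ labels for an $\epsilon$-exception-free predictor.
2. For $m\ge4\log_2(1/\epsilon)$, some set of at most $m$ groups requires $\Omega(m^2/\epsilon^3)$ labels for condition (1).

*Proof.* The domain consists of the hidden points $(r,u,c)$, with row $r\in[n]$, level $0\le u<\lambda$ and column $c\in[n]$. A *layer* is the set of points with given $(r,u)$. Order the layers arbitrarily. Points in a layer have equal mass, and each point weighs at least $2/\epsilon$ times as much as all later layers together.

The groups are the $n$ rows, the $n$ columns, and the $2\log_2\lambda$ *bit groups*, each of which fixes one binary digit of $u$. For $\sigma\in\{\pm1\}$, let $I_{u,\sigma}$ be the closed interval of radius $2\epsilon$ around $v_u+8\epsilon\sigma$. These intervals are disjoint. Let $I_*$ be the complement of their union. The events are the products of a group with one of these $2\lambda+1$ sets.

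Let $h$ be $\epsilon$-exception-free. The *top* of a nonempty cell is its part in the earliest layer that it meets. The rest of the cell weighs at most $\epsilon/2$ times as much as the top. Hence

$$\text{the average of }h-\mu\text{ over the top of any nonempty cell lies in }[-2\epsilon,2\epsilon].\tag{3}$$

We apply (3) to each kind of group.

*Columns.* The top of a column's cell is a single point. By (3), its prediction lies in one of the intervals. So the cell of a column and $I_*$ is empty, and every prediction lies in some $I_{u,\sigma}$.

*Bit groups.* Suppose $h(x)\in I_{u,\sigma}$, and let $S$ be a bit group containing $x$. Let $u'$ be the level of the top of the cell of $S\times I_{u,\sigma}$. By (3), $|v_u-v_{u'}|\le10\epsilon+2\epsilon+8\epsilon<24\epsilon$, so $u=u'$. Thus $u$ agrees with $u(x)$ on the digit fixed by $S$. This holds for every digit, so $u=u(x)$.

*Rows.* The cell of row $r$ and $I_{u,\sigma}$ now lies in a single layer, and so equals its top. On this cell,

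$$\sigma\,(h(x)-\mu(x))\ge-2\epsilon+16\epsilon\cdot1[s_x\ne\sigma].$$

By (3), at most a quarter of its points have $s_x\ne\sigma$.

These row cells partition the domain, so $h$ reveals three quarters of the $n^2\lambda$ signs. Lemma 6.1 gives the bound $\Omega(n^2\lambda/\epsilon^2)$.

For the first claim, take $\lambda=1$ and $n=\lfloor M/6\rfloor$. For the second, take $\lambda$ as large as allowed and $n=\lfloor m/4\rfloor$. Each cell above is a disjoint union of cells appearing in (1), so (1) implies that $h$ is $\epsilon$-exception-free. ∎

**Theorem 6.3.** Let $\gamma\le1/4$, $M\ge2$ and $m\ge4\log_2(1/\epsilon)$. In the worst case, the following numbers of i.i.d. samples are necessary.

1. $\Omega(M/(\gamma\epsilon^2))$, to be $\epsilon$-exception-free for $M$ events on a set of mass at least $1-\gamma$.
2. $\Omega(m/(\gamma\epsilon^3\ln(1/\epsilon)))$, to attain (1) for $m$ groups conditionally on such a set.
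3. $\Omega(\ln(M)/\epsilon^2)$, for the guarantee of Theorem 5.1.

*Proof.* For the first two claims, spread mass $4\gamma$ evenly over the hidden points. Put the remaining mass on one point with label $0$ that belongs to no group or event. The set $K$ contains at least three quarters of the hidden points. We show that each of these is alone in some cell, so that its prediction reveals its sign. Since $q$ samples contain $4\gamma q$ hidden points in expectation, Lemma 6.1 then gives $q=\Omega(N/(\gamma\epsilon^2))$.

For the first claim, take $N=M$ and the events $\{x\}\times[0,1]$.

For the second, take $\lambda$ as large as allowed. Use $\lfloor m/(2\log_2\lambda)\rfloor$ disjoint chains, each with one point per level and with its own bit groups. Suppose that several points of a chain lie in $K$ and receive the prediction $v$. Consider the most significant digit on which their levels disagree. Its two bit groups split these points into a lower and an upper part, whose label means differ by at least $8\epsilon$. Both means cannot be within $\epsilon$ of $v$, which contradicts (1).

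For the third claim, take the uniform distribution on $N=\lfloor\log_2M\rfloor$ hidden points, and the events $S\times[0,1]$ for all subsets $S$. The guarantee gives $\mathbb E|h-\mu|\le2\epsilon$. So the sign of $h(x)-v_{u(x)}$ differs from $s_x$ on at most a quarter of the points, and Lemma 6.1 applies. ∎

Two questions remain open. We do not know whether $\tilde O(m^2/\epsilon^3)$ on-demand samples suffice for (1). Also, Theorem 6.2 relies on determinism, and randomized predictors might need only a near-linear number of samples.

## Appendix A. Proofs for Section 3

Two laws $P,P'$ are *$(\alpha,\delta')$-close* if $P(B)\le e^\alpha P'(B)+\delta'$ for every event $B$, and likewise with $P$ and $P'$ exchanged. An algorithm is *$(\alpha,\delta')$-private* if replacing one sample yields $(\alpha,\delta')$-close output laws. Let $\psi(s)=1/(1+e^{-s})$.

### A.1 Privacy and Reference Weights

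The first lemma says that only heads need to be charged. It is a weighted form of the principle in [KMS21, CL23].

**Lemma A.1.** Let $P,P'$ be two laws for an adaptive sequence of coin tosses of bounded length. Given the same past, toss $t$ is heads with probability $\psi(s_t)$ under $P$ and $\psi(s_t')$ under $P'$. Assume $|s_t-s_t'|\le b_t$, where $b_t$ is determined by the past. Suppose that, on every sequence of outcomes,

$$b_t\le v\le0.1\ \text{ for all }t,\qquad\sum_{t\text{ heads}}b_t^2\le v^2.$$

Then $P$ and $P'$ are $(10v\ln(2/\delta'),\delta')$-close for every $\delta'\in(0,1)$.

*Proof.* Fix the past and write $p=\psi(s_t)$ and $b=b_t$. Let $X_t$ be the log-likelihood ratio of the toss. We have $(\ln\psi)'=1-\psi$ and $(\ln(1-\psi))'=-\psi$. Hence $|X_t|\le b$, and $\psi\le2p$ between $s_t$ and $s_t'$. On tails, it follows that $|X_t|\le2pb$.

Under $P$, the mean of $X_t$ is a Bregman divergence of $\ln(1+e^s)$, whose second derivative is at most $2p$ on this interval. Therefore

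$$\mathbb EX_t\le pb^2,\qquad\mathbb EX_t^2\le pb^2+4(1-p)p^2b^2\le2pb^2.$$

Let $\nu=1/(10v)\ge1$ and $u=\nu^2b^2\le0.01$. Using $e^z\le1+z+z^2$ for $z\le1$, we get $\mathbb Ee^{\nu X_t}\le1+3pu$. Multiplying the heads term by $e^{-10u}$ lowers this expectation by at least $pe^{-0.1}(1-e^{-10u})\ge3pu$. Thus

$$\exp\Big(\nu\sum_tX_t-10\nu^2\sum_{t\text{ heads}}b_t^2\Big)$$

is a supermartingale, and $\mathbb E\exp(\nu\sum_tX_t)\le e^{0.1}\le2$. By Markov's inequality, $\sum_tX_t$ exceeds $10v\ln(2/\delta')$ with probability at most $\delta'$. This gives one direction of closeness, and the other is symmetric. ∎

The second lemma is a variance-sensitive form of the reference weights of [GLL+26].

**Lemma A.2.** Let $\pi$ be the output of an $(\alpha,\delta')$-private algorithm on i.i.d. samples $z_1,\dots,z_n\sim D$, where $\alpha\le1/2$. Assume that $\pi$ takes finitely many values, each with positive probability on every input. Suppose $\pi$ determines at most $Q'$ triples $(f,C,b)$ with $|f|\le1_C$ and $b\in(0,1]$. Let $\Lambda\ge1$.

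With probability at least $1-2n\delta'-2Q'e^{-\Lambda}$, there are weights $u_1,\dots,u_n\in[e^{-\alpha},e^\alpha]$ such that every triple satisfies

$$\Big|\frac1n\sum_{r=1}^nu_rf(z_r)-\mathbb E_Df\Big|\le bD(C)+\frac{4\Lambda}{bn}.$$

*Proof.* Given $\pi$ and $z_{<r}$, the density of $z_r$ with respect to $D$ is

$$\phi_r(z)=\frac{\Pr(\pi\mid z_{<r},\,z_r=z)}{\Pr(\pi\mid z_{<r})}.$$

Let $U_r(z)$ be $1/\phi_r(z)$ clipped to $[e^{-\alpha},e^\alpha]$. Set $u_r=U_r(z_r)$ and $d_r=\mathbb E_{z\sim D}|U_r(z)\phi_r(z)-1|$.

Let $P$ be the law of $(\pi,z_{<r},z_r)$. Let $P'$ be its law when the algorithm is run with an independent copy in place of $z_r$. These laws are $(\alpha,\delta')$-close, and $dP/dP'=\phi_r$. Moreover,

$$|U_r\phi_r-1|=(1-e^\alpha\phi_r)_++(e^{-\alpha}\phi_r-1)_+.$$

By closeness, each term has $P'$-expectation at most $\delta'$. Hence $\mathbb Ed_r\le2\delta'$, and $\sum_rd_r\le1$ except with probability $2n\delta'$.

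Now condition on $\pi$ and fix a triple. Given $z_{<r}$, the variable $Y_r=u_rf(z_r)$ has mean within $d_r$ of $\mathbb E_Df$ and second moment at most $2(D(C)+d_r)$. Also $|Y_r|\le2$. Using $e^z\le1+z+z^2$ again,

$$\exp\Big(\frac b2\sum_r\big(Y_r-\mathbb E_Df-d_r\big)-\frac{b^2}2\sum_r\big(D(C)+d_r\big)\Big)$$

is a supermartingale. Except with probability $e^{-\Lambda}$, it follows that

$$\sum_r(Y_r-\mathbb E_Df)\le nbD(C)+2\sum_rd_r+2\Lambda/b.$$

When $\sum_rd_r\le1$, the last two terms total at most $4\Lambda/b$. Apply this to $\pm f$ for every triple and take a union bound. ∎

### A.2 The Auditor

Set

$$\kappa=20(L+1),\qquad\rho=\kappa^{-2},\qquad\Lambda=\ln\big(16Q(L+1)/\delta\big).$$

Let $n$ be the least positive integer with $n\ge180\Lambda\kappa^3\xi^{-1}\ln(2/\delta')$, where $\delta'=\delta/(8n(L+1))$. The auditor draws $L+1$ blocks of $n$ samples, which is $\tilde O(\xi^{-1}\ln Q)$ samples in total. We write $\hat{\mathbb E}_\ell$ for the average over block $\ell\in\{0,\dots,L\}$.

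> ***Local Auditor***
>
> For each $\ell$, keep a weight function $w_\ell(x,y)$, initially $1$, and a charge $c_\ell(x)$, initially $0$. The retired set is $F=\{x:c_\ell(x)\ge4^{-\ell}\text{ for some }\ell\}$.
>
> Consider a query $(C,g,\theta,a)$ with $a=2^{-p}$. Let $\hat\Gamma_\ell=a\hat{\mathbb E}_\ell1_C+\xi/a$ and $\eta=a/(4\kappa)$. To *test* a number $s$, toss a coin that is heads with probability $\psi(\Lambda\kappa as/\xi)$.
>
> 1. For each level $\ell=1,\dots,p$ and sign $i$, test
> $$i\big(\hat{\mathbb E}_{\ell-1}[w_{\ell-1}g]-\hat{\mathbb E}_\ell[w_\ell g]\big)-8\hat\Gamma_\ell/\kappa.$$
> Stop at the first heads. Subtract $i\eta g$ from $w_{\ell-1}$ and add $i\eta g/4$ to $w_\ell$. Clip each $w_{\ell'}$ to $[1-\rho2^{-\ell'},1+\rho2^{-\ell'}]$. Add $a^21_C$ to $c_\ell$, and reply Retry.
> 2. If all these tosses are tails, make the level-$0$ test of $\hat{\mathbb E}_0[w_0g]-\theta$. On heads, add $a^21_C$ to $c_0$ and reply Above. On tails, reply Below.

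*Proof of Theorem 3.1.* Let $\pi$ be the sequence of all coin outcomes. It determines the queries, the weight functions, the charges and $F$.

**Privacy.** A test at level $\ell$ has $a\le2^{-\ell}$, and retired points belong to no later query. Hence $c_\ell\le2\cdot4^{-\ell}$ at all times, for every sequence of outcomes.

Block $\ell$ is read only by tests at levels $\ell$ and $\ell+1$. Replace one of its samples $(x,y)$ by $(x',y')$. A tested number changes only if $x$ or $x'$ lies in $C$, and then by at most $(2+2\rho+8a/\kappa)/n\le3/n$. The argument of $\psi$ thus changes by at most $\beta a$, where $\beta=3\Lambda\kappa/(\xi n)$. Over the affected tosses that are heads,

$$\sum(\beta a)^2\le\beta^2\big(c_\ell(x)+c_{\ell+1}(x)+c_\ell(x')+c_{\ell+1}(x')\big)\le5\beta^24^{-\ell},$$

where $c_{L+1}=0$. Apply Lemma A.1 with $v=3\beta2^{-\ell}$. By the choice of $n$, the transcript $\pi$ is $(\rho2^{-\ell-1},\delta')$-private in block $\ell$. This holds for all values of the other blocks, and so also after averaging over them.

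**The good event.** For each query, write $\Delta=\Gamma/\kappa$. Apply Lemma A.2 to each block. Use the triples $(g,C,a/\kappa)$ and $(1_C,C,a/\kappa)$ for every query, together with $(1_R,R,1/\kappa)$. Since $n\ge4\Lambda\kappa^2/\xi$, we obtain weights $u_\ell$ on block $\ell$ with $|u_\ell-1|\le\rho2^{-\ell}$ and

$$\big|\hat{\mathbb E}_\ell[u_\ell g]-\mathbb Eg\big|\le\Delta.\tag{4}$$

Because $\kappa\ge80$, the corresponding bounds for $1_C$ and $1_R$ give

$$\Gamma/2\le\hat\Gamma_\ell\le2\Gamma,\qquad\hat{\mathbb E}_\ell1_R\le2(D(R)+\xi).\tag{5}$$

We also have $\Delta\ge\xi/(\kappa a)$. So, except with probability $e^{-\Lambda}$ per toss,

$$\text{heads implies }s\ge-\Delta,\qquad\text{tails implies }s\le\Delta.\tag{6}$$

The total failure probability is at most

$$(L+1)\big(2n\delta'+6Qe^{-\Lambda}\big)+Q(2L+1)e^{-\Lambda}\le\delta.$$

The rest of the proof is deterministic given (4)–(6).

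**Accuracy.** Suppose that all tosses in step 1 are tails. By (5) and (6), the estimates $\hat{\mathbb E}_\ell[w_\ell g]$ of consecutive blocks up to $p$ differ by at most $17\Delta$. On block $p$ we have $|w_p-u_p|\le2\rho a$, so

$$\big|\hat{\mathbb E}_p[(w_p-u_p)g]\big|\le2\rho\hat\Gamma_p\le\Delta.$$

With (4), this gives $|\hat{\mathbb E}_0[w_0g]-\mathbb Eg|\le(17L+2)\Delta$. The last toss adds at most $\Delta$, and $(17L+3)\Delta\le\Gamma$. This proves (a).

**Retries and retired mass.** Define

$$\Psi=\sum_{\ell=0}^L4^\ell\,\hat{\mathbb E}_\ell\big[1_R\,(w_\ell-u_\ell)^2\big].$$

By (5), initially $\Psi\le2(L+1)\rho^2(D(R)+\xi)$.

Consider a Retry at level $\ell$ with sign $i$. By (5) and (6), the signed difference of the two estimates is at least $3\Delta$. By (4),

$$i\Big(\hat{\mathbb E}_{\ell-1}[(w_{\ell-1}-u_{\ell-1})g]-\hat{\mathbb E}_\ell[(w_\ell-u_\ell)g]\Big)\ge\Delta.$$

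Clipping does not increase $\Psi$, because the reference weights lie in the clipping intervals. By (5), $\eta\,\hat{\mathbb E}_{\ell'}1_C\le\Delta/2$ for every block $\ell'$. The change in $\Psi$ is therefore at most

$$4^{\ell-1}\Big(-2\eta\Delta+\eta^2\hat{\mathbb E}_{\ell-1}1_C+\tfrac14\eta^2\hat{\mathbb E}_\ell1_C\Big)\le-4^{\ell-1}\eta\Delta=-\frac{4^\ell\big(a^2D(C)+\xi\big)}{16\kappa^2}.$$

Since $\Psi\ge0$, summing over all retries gives

$$\sum_{\text{Retry}}4^\ell\big(a^2D(C)+\xi\big)\le\frac{32(L+1)}{\kappa^2}\,(D(R)+\xi)\le\frac{D(R)+\xi}{16}.$$

This proves (b). Finally, $1_F\le\sum_\ell4^\ell c_\ell$. Taking expectations, the levels $\ell\ge1$ contribute at most $(D(R)+\xi)/16$, and level $0$ contributes $\sum_{\text{Above}}a^2D(C)$. This proves (c). ∎
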